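# Decimating the Spectrum: Optimal Coarse Spaces for Hybrid Schwarz Methods with Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two level Schwarz methods accelerated by conjugate gradients, in exact arithmetic and for the worst right hand side. For the hybrid method, we determine the best error reduction that $m$ coarse functions can give in $k$ iterations, and the smallest coarse space that gives a direct solver in $k$ iterations. Using $m$ eigenfunctions removes $m$ eigenvalues, but $m$ suitable combinations of eigenfunctions leave only every $(m+1)$st eigenvalue.

For a scalar elliptic problem with arbitrary coefficient, $n_\Gamma$ interface nodes and $N_c$ subdomain colors, the resulting decimated coarse space makes the hybrid method exact after at most $n_\Gamma/(m+1)+N_c$ iterations. Whatever any coarse space of dimension $m$ achieves in $k$ iterations, it achieves in $N_c+k(3+2\ln k)$. For box decompositions, the worst coefficient and $m\le cn_\Gamma$, the order $n_\Gamma/(m+1)$ is sharp, while spans of eigenfunctions need order $n_\Gamma$ iterations. We also prove, for both the additive and the hybrid method, that the small eigenvalues can be decimated inside any given robust coarse space, such as SHEM. The constructions use global spectral information, and we make no claim about setup cost.

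## 1. Introduction

A coarse space is added to a Schwarz method to obtain scalability [15], and a large enough one can even make the method a direct solver [6, 8]. Gander, Loneland and Rahman [7] connect these two uses by an enrichment process. Their coarse space SHEM consists of multiscale functions and harmonic extensions of interface eigenfunctions, and is robust for high contrast problems. Complete enrichment gives the space OHEM of all discrete harmonic functions, and a direct solver for non-overlapping subdomains. They regard OHEM as the optimal coarse space, which smaller ones should approximate. In their experiments, robustness sets in once there is one function for each conductive channel crossing an interface.

Other robust coarse spaces follow the same principle of one coarse function per slowly converging mode [5, 12, 14]. The principle is justified if one wants to raise the smallest eigenvalue, since for this purpose the lowest eigenfunctions of the one level operator are optimal; see [16]. Ciaramella and Vanzan [2] showed that a spectral coarse space need not minimize the spectral radius of a stationary iteration. A two level method with only two distinct eigenvalues is used as a direct solver in [13].

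The conjugate gradient method (CG), however, responds to the whole spectrum. We therefore ask two questions. What is the best coarse space of a given dimension for CG? How small can a coarse space be if the method is to be exact after $k$ iterations?

A small example shows what is possible. Let the one level operator have eigenvalues $1,\dots,8$, with orthonormal eigenfunctions $\psi_1,\dots,\psi_8$, and put
$$v_1=\sqrt5\,\psi_1+\sqrt2\,\psi_4+\sqrt2\,\psi_7,\qquad v_2=\sqrt2\,\psi_2+\sqrt2\,\psi_5+\sqrt5\,\psi_8 .$$
The hybrid method, which works on the orthogonal complement of the coarse space, behaves as follows.

| coarse space | remaining eigenvalues | CG steps to the exact solution |
|---|---|---|
| none | $1,2,3,4,5,6,7,8$ | 8 |
| $\operatorname{span}\{\psi_1,\psi_2\}$ | $3,4,5,6,7,8$ | 6 |
| $\operatorname{span}\{v_1,v_2\}$ | $3,3,3,6,6,6$ | 2 |

Each of $v_1,v_2$ removes an eigenvalue from each of the intervals $(0,3)$, $(3,6)$ and $(6,\infty)$ at once. We call this *decimation*.

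The purpose of this paper is to answer both questions by decimation.

- Theorem 4.1 gives the exact answers for the hybrid method.
- Theorem 4.2 shows that one explicit harmonic coarse space has an iteration count within a logarithmic factor and an additive constant of the best, for every tolerance and every coefficient.
- Theorem 4.3 shows that this space gives a direct solver, and provides a sparse variant.
- Theorems 3.4 and 4.4 decimate the small eigenvalues *inside a prescribed coarse space*, which need not contain any eigenfunction. They also cover the additive method of [7].
- Section 5 proves that the count $n_\Gamma/(m+1)$ has the right order, and that spans of eigenfunctions can need a factor of order $m$ more iterations.

For example, take square subdomains of side $H$, mesh size $h$, and one coarse function per subdomain on average. Then $O(H/h)$ hybrid iterations give the exact solution, whatever the contrast, the channels and the number of subdomains.

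The closest algebraic result is the converse of Cauchy's interlacing theorem due to Fan and Pall [3]. Proposition 3.2 follows from it, and our proof uses the classical weights of the inverse secular equation [9]. Theorem 3.4 extends the Fan–Pall theorem to constraints taken from a prescribed subspace and to additive corrections. It uses their induction, with a new argument for the basic step. The treatment of isolated eigenvalues in Theorem 4.4 is that of Axelsson and Lindskog [1]. The comparison with diagonal scaling in Section 5.1 is in the spirit of Graham and Hagger [10]. To our knowledge, the consequences for coarse spaces proved here are new.

## 2. Preliminaries

### 2.1. The Model Problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polygonal or polyhedral domain with a simplicial mesh. We consider
$$-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$
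where $\alpha$ is positive and constant on each element. Let $V$ be the $P_1$ finite element space, with one nodal function $\varphi_x$ for each of the $n$ interior nodes $x$. Norms, orthogonality and adjoints in $V$ refer to $a(u,v)=\int_\Omega\alpha\nabla u\cdot\nabla v$. The orthogonal projection onto a subspace $Y$ is $P_Y$.

### 2.2. Subdomains

Cover the interior nodes by sets $\mathcal N_1,\dots,\mathcal N_N$. Let $V_i=\operatorname{span}\{\varphi_x:x\in\mathcal N_i\}$, and let the subdomain $\Omega_i'$ be the union of the supports of these functions. We color the subdomains with $N_c$ colors so that two of the same color share no element. The one level operator
$$B=P_{V_1}+\dots+P_{V_N}$$
is self-adjoint. Its eigenvalues are $0<\lambda_1\le\dots\le\lambda_n\le N_c$, with orthonormal eigenfunctions $\psi_j$.

For a coarse space $Y\subset V$, the *additive* and *hybrid* operators are
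$$T^{ad}(Y)=P_Y+B,\qquad T^{hy}(Y)=(I-P_Y)B\big|_{Y^\perp}.$$
The second governs CG for the hybrid Schwarz operator $P_Y+(I-P_Y)B(I-P_Y)$ started from the coarse solution, because all errors then lie in $Y^\perp$ [15]. We omit the superscript in statements valid for both. Both spectra lie in $(0,\beta]$ with $\beta=N_c+1$. We write $\lambda_j(Y)$ for the eigenvalues of $T(Y)$ in increasing order. Eigenvalues are always counted with multiplicity unless called distinct.

Let $\mathcal P_k$ be the real polynomials of degree at most $k$ with $p(0)=1$. By [11], the worst case relative energy error after $k$ CG steps is exactly
$$E_k(Y)=\min_{p\in\mathcal P_k}\ \max_{x\in\sigma(T(Y))}|p(x)|,$$
where a maximum over the empty set is zero. In particular, $E_k(Y)=0$ if and only if $T(Y)$ has at most $k$ distinct eigenvalues. In that case $k$ Richardson steps, damped by the reciprocals of these eigenvalues, are exact as well.

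### 2.3. Eigenvalues of the Two Level Operators

Put $\gamma=1$ in the additive case and $\gamma=0$ in the hybrid case. For $z\notin\sigma(B)$, define
$$f_v(z)=\gamma\|v\|^2+\sum_{j=1}^n\frac{a(v,\psi_j)^2}{\lambda_j-z}.$$
The following standard facts hold for any self-adjoint $B$ on a finite dimensional real Hilbert space. So do Proposition 3.2 and Theorem 3.4 below.

**Lemma 2.1.**

(i) *If $\dim Y\le m$, then $\lambda_j\le\lambda_j(Y)\le\lambda_{j+m}$ for $j\le n-m$. Hence every interval containing $m+1$ eigenvalues of $B$ contains an eigenvalue of $T(Y)$.*

(ii) *For $v\neq0$, $\det(T(\operatorname{span}v)-z)=\det(B-z)\,f_v(z)/\|v\|^2$.*

(iii) *Let $\tau\notin\sigma(B)$, and let $B$ have $K$ eigenvalues below $\tau$. Then $T(Y)$ has $K-\dim Y+n_+$ eigenvalues below $\tau$, where $n_+$ is the positive index of the quadratic form $v\mapsto f_v(\tau)$ on $Y$.*

*Proof.* Part (i) is the interlacing theorem of Weyl or of Cauchy, respectively.

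For the other parts, use orthonormal coordinates, let the columns of $Z$ be an orthonormal basis of $Y$, and consider
$$\begin{pmatrix}B-z&Z\\Z^T&-\gamma I\end{pmatrix}.$$
Eliminating $B-z$ leaves the matrix of the form $-f_v(z)$ on $Y$.

A different elimination leaves $T(Y)-z$. For $\gamma=1$, eliminate the block $-I$. For $\gamma=0$, eliminate the block $\left(\begin{smallmatrix}Z^T(B-z)Z&I\\ I&0\end{smallmatrix}\right)$, whose inverse has a zero upper left corner. In both cases the eliminated block has $\dim Y$ negative eigenvalues and determinant $(-1)^{\dim Y}$. Comparing determinants gives (ii), and comparing inertias gives (iii). ∎

## 3. Construction of the Coarse Space

### 3.1. Discrete Harmonic Functions

Let $\Gamma$ be the set of interior nodes that, for some $i$, lie outside $\mathcal N_i$ but share an element with a node of $\mathcal N_i$. These are the nodes carrying the Dirichlet data of the subdomain problems. Put $n_\Gamma=|\Gamma|$ and
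$$X_\Gamma=\{u\in V: a(u,\varphi_x)=0\text{ for all }x\notin\Gamma\}.$$
This is the counterpart of OHEM for overlapping subdomains. Its functions are determined by their values on $\Gamma$, and its dimension is $n_\Gamma$.

**Lemma 3.1.** *The spaces $X_\Gamma$ and $X_\Gamma^\perp$ are invariant under $B$. The eigenvalues of $B$ on $X_\Gamma^\perp$ belong to $\{1,\dots,N_c\}$.*

*Proof.* For $x\notin\Gamma$ and each $i$, either $\varphi_x\in V_i$ or $\varphi_x\perp V_i$. So $\varphi_x$ is an eigenfunction, and its eigenvalue is the number of sets $\mathcal N_i$ containing $x$. These functions span $X_\Gamma^\perp$, and $B$ is self-adjoint. ∎

### 3.2. Decimating Basis Functions

A *gap* of a closed set $S\subset\mathbb R$ is a component of $\mathbb R\setminus S$. Let $g(S)$ be the largest number of eigenvalues of $B$ in a single gap.

To confine the spectrum to $S$, a span of eigenfunctions needs the *sum* of the eigenvalue counts over all gaps. In the hybrid method, a general coarse space needs only their *maximum*.

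**Proposition 3.2.** *The smallest dimension of a space $Y$ with $\sigma(T^{hy}(Y))\subset S$ is $g(S)$. It is attained with orthonormal basis functions, each of which combines at most one eigenfunction from each gap.*

*Proof.* The lower bound is Lemma 2.1(i).

For the upper bound, number the eigenpairs within each gap. For $r=1,\dots,g(S)$, form a group from the $r$th eigenpair of every gap that has one. Consider one group, with eigenvalues $x_0<\dots<x_q$ and eigenfunctions $\xi_0,\dots,\xi_q$. Its eigenvalues lie in different gaps, so there are $y_l\in S$ with $x_{l-1}<y_l<x_l$. We have
$$\frac{\prod_{l=1}^q(z-y_l)}{\prod_{i=0}^q(z-x_i)}=\sum_{i=0}^q\frac{w_i}{z-x_i},\qquad w_i=\frac{\prod_l(x_i-y_l)}{\prod_{l\ne i}(x_i-x_l)}>0,\qquad\sum_i w_i=1. \tag{1}$$
The coarse function of the group is $v=\sum_i\sqrt{w_i}\,\xi_i$. Apply Lemma 2.1(ii) in $\operatorname{span}\{\xi_i\}$. By (1), the compression of $B$ to the complement of $v$ in this span has the eigenvalues $y_1,\dots,y_q$.

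Different groups span orthogonal invariant subspaces, and the eigenvalues belonging to no group already lie in $S$. ∎

**Definition 3.3 (Decimated Coarse Space).** Let $\lambda^\Gamma_1\le\dots\le\lambda_{n_\Gamma}^\Gamma$ be the eigenvalues of $B|_{X_\Gamma}$. For $m\ge0$, put
$$\nu_s=\lambda^\Gamma_{s(m+1)},\qquad 1\le s\le n_\Gamma/(m+1).$$
The space $Y_m\subset X_\Gamma$ is the one constructed in Proposition 3.2 for $B|_{X_\Gamma}$ and $S=\{\nu_s\}$.

Any $m+1$ consecutive indices include a multiple of $m+1$. Together with Lemma 3.1, this gives
$$\dim Y_m\le m,\qquad \sigma(T^{hy}(Y_m))\subset\{\nu_s\}\cup\{1,\dots,N_c\}. \tag{2}$$

### 3.3. Decimation inside a Given Coarse Space

A robust coarse space such as SHEM is in general not invariant under $B$. Its functions then have components along the large eigenvalues, which disturb the identity (1). The next theorem shows that robustness alone suffices to correct for these components exactly.

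**Theorem 3.4.** *Let $T$ be the additive or the hybrid operator. Suppose that $X\subset V$ satisfies $\sigma(T(X))\subset[\tau,\infty)$, and let $B$ have $K$ eigenvalues below $\tau$. Let $0\le m\le K$, and let $\mu_1\le\dots\le\mu_{K-m}$ satisfy*
$$\lambda_j\le\mu_j\le\lambda_{j+m}.$$
*Then there is a subspace $Y\subset X$ of dimension $m$ such that the eigenvalues of $T(Y)$ below $\tau$ are exactly $\mu_1,\dots,\mu_{K-m}$.*

*Proof.* The case $m=0$ is trivial. Steps 1–3 treat $m=1$.

*Step 1: reduction.* We may assume $\tau\notin\sigma(B)$. Otherwise we solve the problem for thresholds $\tau'\in(\lambda_K,\tau)$, let $\tau'\uparrow\tau$, and take a convergent subsequence of the normalized coarse functions.

By Lemma 2.1(iii) applied to $X$, the form $f_v(\tau)$ is nonpositive on a subspace $X_0\subset X$ of dimension $K$. By the same lemma, $T(\operatorname{span}v)$ has exactly $K-1$ eigenvalues below $\tau$ for each nonzero $v\in X_0$. It therefore suffices to find such a $v$ whose characteristic polynomial is divisible by $\prod_{i<K}(z-\mu_i)$.

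Write $v_j=a(v,\psi_j)$ and
$$F_v(z)=\gamma\|v\|^2+\sum_{j>K}\frac{v_j^2}{\lambda_j-z},\qquad |v|_*^2=\sum_{i\le K}\frac{v_i^2}{\tau-\lambda_i}.$$
The inequality $f_v(\tau)\le0$ becomes
$$0\le F_v(\tau)\le|v|_*^2\qquad(v\in X_0). \tag{3}$$
If $v\in X_0$ and $v_1=\dots=v_K=0$, then (3) forces $v=0$. Thus $(v_1,\dots,v_K)$ are coordinates on $X_0$, and $|\cdot|_*$ is a norm there.

*Step 2: a rational identity.* Put $R(z)=\prod_{i<K}(z-\mu_i)/(z-\lambda_i)$. Then $0<R\le1$ on $(\lambda_K,\infty)$. Moreover,
$$R(z)=1+\sum_{i\le K}\frac{\rho_i}{\lambda_i-z},\qquad \frac{R(z)}{\lambda_K-z}=\sum_{i\le K}\frac{w_i}{\lambda_i-z}, \tag{4}$$
with $\rho_i\ge0$, $\rho_K=0$, $w_i\ge0$ and $\sum w_i=1$. For strict interlacing, the signs follow by computing residues as in (1). The general case is a limit, since $\sum\rho_i=\sum_{i<K}(\mu_i-\lambda_i)$ stays bounded.

The first formula in (4) gives, for $\lambda>\lambda_K$,
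$$\frac{R(z)}{R(\lambda)(\lambda-z)}=\frac1{\lambda-z}+\sum_{i\le K}\frac{\rho_i}{R(\lambda)(\lambda-\lambda_i)(\lambda_i-z)}. \tag{5}$$
Define nonnegative quadratic forms $Q_i$, $i\le K$, and a function $\widetilde F_v$ by
$$Q_i(v)=\rho_i\Big(\gamma\|v\|^2+\sum_{j>K}\frac{v_j^2}{R(\lambda_j)(\lambda_j-\lambda_i)}\Big),\qquad \widetilde F_v(z)=\gamma\|v\|^2+\sum_{j>K}\frac{v_j^2}{R(\lambda_j)(\lambda_j-z)}.$$
From (4) and (5) we obtain
$$F_v(z)+\sum_{i\le K}\frac{Q_i(v)}{\lambda_i-z}=R(z)\widetilde F_v(z). \tag{6}$$
Set $z=\tau$. Since $\widetilde F_v(\tau)\ge F_v(\tau)$, inequality (3) gives
$$\sum_{i\le K}\frac{Q_i(v)}{\tau-\lambda_i}=F_v(\tau)-R(\tau)\widetilde F_v(\tau)\le(1-R(\tau))\,|v|_*^2\qquad(v\in X_0). \tag{7}$$

*Step 3: a contraction.* Define $\Phi:X_0\to X_0$ in coordinates by
$$\Phi(v)_i=\sqrt{w_i+Q_i(v)},\qquad i\le K.$$
Since $\sqrt{Q_i}$ is a seminorm, $|\Phi(v)_i-\Phi(v')_i|^2\le Q_i(v-v')$. By (7), $\Phi$ is a contraction for $|\cdot|_*$, with factor $\sqrt{1-R(\tau)}<1$.

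Its fixed point $v$ satisfies $v_i^2=w_i+Q_i(v)$, and it is nonzero because $\sum w_i=1$. By (4) and (6),
$$f_v(z)=R(z)\Big(\frac1{\lambda_K-z}+\widetilde F_v(z)\Big).$$
Consequently,
$$\det(B-z)f_v(z)=\prod_{i<K}(\mu_i-z)\cdot\Big[\Big(\frac1{\lambda_K-z}+\widetilde F_v(z)\Big)\prod_{j\ge K}(\lambda_j-z)\Big].$$
The expression in square brackets is a polynomial. Lemma 2.1(ii) now completes the case $m=1$.

*Step 4: induction.* For $m>1$ and $j<K$, put $\lambda_j'=\max(\lambda_j,\mu_{j-m+1})$, with $\mu_i=-\infty$ for $i\le0$. Then
$$\lambda_j\le\lambda'_j\le\lambda_{j+1}\quad(j<K),\qquad \lambda_j'\le\mu_j\le\lambda'_{j+m-1}\quad(j\le K-m).$$
Choose $v\in X$ such that $B'=T(\operatorname{span}v)$ has exactly the eigenvalues $\lambda'_j$ below $\tau$.

For $Y'\perp v$, the two level operator formed from $B'$ and $Y'$ equals $T(\operatorname{span}v\oplus Y')$. So the hypotheses hold for $B'$, $X\cap v^\perp$, $K-1$ and $m-1$. The induction hypothesis provides $Y'$, and we take $Y=\operatorname{span}v\oplus Y'$. ∎

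## 4. Analysis of the Preconditioner

We first answer the two questions of the introduction.

**Theorem 4.1 (Optimal Coarse Spaces).** *For $0\le m<n$ and $k\ge0$,*
$$\inf_{\dim Y\le m}E^{hy}_k(Y)=\inf_{p\in\mathcal P_k}\ \max_{1\le j\le n-m}\ \min_{\lambda_j\le x\le\lambda_{j+m}}|p(x)|.$$
*The smallest dimension of a coarse space with $E_k^{hy}(Y)=0$ is $\min\{g(S):|S|\le k\}$.*

*Proof.* Fix $p\in\mathcal P_k$ and $t\ge0$, and put $S=\{x:|p(x)|\le t\}$. By Proposition 3.2, some $Y$ of dimension at most $m$ has its spectrum in $S$ if and only if $g(S)\le m$. This holds if and only if $S$ meets every interval $[\lambda_j,\lambda_{j+m}]$. Taking the infimum over $p$ and $t$ proves the formula. The second claim is Proposition 3.2 for finite $S$. ∎

The undamped or constantly damped iteration is a special case. Its error operator $(I-P_Y)(I-\omega B)$, $\omega>0$, is nilpotent exactly when the self-adjoint operator $I-\omega T^{hy}(Y)$ vanishes. The smallest dimension for this is $g(\{1/\omega\})$.

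The spaces in Theorem 4.1 depend on $k$. The space $Y_m$ does not, yet it is nearly optimal for all $k$ at once.

**Theorem 4.2 (One Space for All Tolerances).** *Let $0\le m<n$ and $k\ge1$. For every coefficient and every coarse space $Y$ of dimension at most $m$, used in additive or hybrid form,*
$$E^{hy}_{k'}(Y_m)\le E_k(Y)\qquad\text{whenever}\quad k'\ge N_c+k(3+2\ln k).$$

*Proof.* Let $t=E_k(Y)$, attained by $p\in\mathcal P_k$. We may assume $t<1$.

Factor $p(x)=\prod(1-\zeta_lx)$. Replacing each $\zeta_l$ by $\max(\operatorname{Re}\zeta_l,0)$ does not increase $|p|$ on $(0,\infty)$. Decreasing $k$ if necessary, we may thus assume
$$p(x)=\prod_{l=1}^k(1-x/\theta_l),\qquad 0<\theta_1\le\dots\le\theta_k .$$

Let $o_1<\dots<o_r$ be the distinct values among the $\nu_s$ at which $|p|>t$, and put $o_0=0$. Each interval $[o_{i-1},o_i]$ contains at least $m+1$ eigenvalues of $B$. By Lemma 2.1(i), it contains a point where $|p|\le t$. On the other hand, $|p|>t$ at both ends, and $\ln|p|$ is concave on intervals without roots. So $(o_{i-1},o_i)$ contains a root of $p$. Each $o_i$ is therefore assigned its own root $\theta<o_i$, and
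$$|1-x/o_i|\le\max(1,|1-x/\theta|)\qquad(x>0). \tag{8}$$

Let $s_l=1+\frac12+\dots+\frac1l$, $s_0=0$, and define the nondecreasing integers $a_l=1+\lceil2s_{l-1}\rceil$. Since $\sum_{l\le L}s_{l-1}=L(s_L-1)$,
$$\frac1L\sum_{l\le L}(a_l+1)\le1+2s_L\le a_{L+1}\qquad(L\ge1). \tag{9}$$
Consider
$$q(x)=\prod_{i=1}^r(1-x/o_i)\ \prod_{l=1}^k(1-x/\theta_l)^{a_l}.$$
By (9) and $r\le k$, its degree is at most $k(1+2s_k)\le k(3+2\ln k)$.

We claim that $|q(x)|\le t$ whenever $x>0$ and $|p(x)|\le t$. This is clear at the roots of $p$. At other points put $b_l=\ln|1-x/\theta_l|$, so that $\sum b_l\le\ln t<0$. The positive $b_l$ are those with $\theta_l<x/2$. They form an initial segment $b_1\ge\dots\ge b_L>0$, possibly empty. By (8), Chebyshev's sum inequality for oppositely ordered sequences, and (9),
$$\ln|q(x)|\le\sum_{l\le L}(a_l+1)b_l+\sum_{l>L}a_lb_l\le a_{L+1}\sum_{l\le k}b_l\le\ln t .$$
This proves the claim. Since $q$ also vanishes at $o_1,\dots,o_r$, we have $|q(\nu_s)|\le t$ for all $s$.

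Finally, multiply $q$ by $\prod_{i=1}^{N_c}(1-x/i)$. On $[j,j+1]$, $0\le j<N_c$, this factor has modulus at most $j!\,(N_c-j)!/N_c!\le1$. The result follows from (2). ∎

**Theorem 4.3 (Direct Solvers).** *For every coefficient and every decomposition the following hold.*

(a) *$E^{hy}_k(Y_m)=0$ for $k=\lfloor n_\Gamma/(m+1)\rfloor+N_c$.*

(b) *Let all subdomains have diameter at most $H$. For each $k\ge1$ there is $Y\subset X_\Gamma$ with*
$$\dim Y\le\frac{(d+1)\,n_\Gamma}{k+1},\qquad E^{hy}_{k+N_c}(Y)=0 .$$
*It has a basis in which each function is supported in at most $k+1$ cubes of side $CkH$, with an absolute constant $C$.*

*Proof.* Part (a) follows from (2).

For (b), let $\chi_y\in X_\Gamma$ equal one at $y\in\Gamma$ and zero on the rest of $\Gamma$. Each connected component of the interior nodes outside $\Gamma$ lies in a single $\mathcal N_i$. Hence $\chi_y$ is supported within distance $H$ of $y$, and
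$$a(\chi_y,\chi_{y'})=a(B\chi_y,\chi_{y'})=0\qquad\text{if }|y-y'|>3H. \tag{10}$$

In each coordinate direction, divide $\mathbb R^d$ into half-open slabs of width $4H$ and mark every $(k+1)$st slab. By averaging, the offset can be chosen so that the marked slabs contain at most $n_\Gamma/(k+1)$ nodes of $\Gamma$. Let $\Gamma_0$ be the nodes of $\Gamma$ marked in some direction. The other nodes of $\Gamma$ lie in cubes of side $4kH$ at mutual distance at least $4H$.

Let $W=\operatorname{span}\{\chi_y:y\in\Gamma\setminus\Gamma_0\}$. By (10), $W$ is an orthogonal sum over these cubes, and the compression of $B$ to $W$ respects this sum. Its eigenfunctions can therefore be chosen to belong to one cube each.

The complement $Y'$ of $W$ in $X_\Gamma$ has dimension $|\Gamma_0|\le dn_\Gamma/(k+1)$. Its basis functions $\chi_y-P_W\chi_y$, $y\in\Gamma_0$, involve only cubes within distance $3H$ of $y$.

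Now decimate the compression of $B$ to $W$ as in Definition 3.3, with $m=\lfloor\dim W/(k+1)\rfloor$. This gives $Y''\subset W$ of dimension at most $n_\Gamma/(k+1)$ and leaves at most $k$ distinct eigenvalues. Each basis function of $Y''$ combines at most $k+1$ eigenfunctions. By Lemma 3.1, $Y=Y'\oplus Y''$ has the required properties. ∎

We next apply Theorem 3.4 to shrink a robust coarse space.

**Theorem 4.4 (Subspaces of a Robust Coarse Space).** *Let $T$ be the additive or the hybrid operator. Suppose $\sigma(T(X))\subset[\tau,\beta]$ with $0<\tau<\beta$, and let $K$ be the number of eigenvalues of $B$ below $\tau$, so that $K\le\dim X$.*

(a) *For a closed set $S\supset[\tau,\infty)$, the smallest dimension of a space $Y\subset V$ with $\sigma(T(Y))\subset S$ is $g(S)$. It is attained by a subspace of $X$.*

(b) *For $0\le m\le K$ there is $Y\subset X$ of dimension at most $m$ such that $T(Y)$ has at most $K/(m+1)$ distinct eigenvalues below $\tau$. For $0<\varepsilon<1$, it satisfies $E_k(Y)\le\varepsilon$ whenever*
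$$k\ge\frac K{m+1}+\frac12\sqrt{\frac\beta\tau}\,\Big(\ln\frac2\varepsilon+\frac1{m+1}\sum_{j\le K}\ln\frac\beta{\lambda_j}\Big).$$

*Proof.* (a) The lower bound is Lemma 2.1(i). For the upper bound, apply Theorem 3.4 with $m=g(S)$ and $\mu_j=\min(S\cap[\lambda_j,\infty))$.

(b) Apply (a) to the union of $[\tau,\infty)$ and the points $\lambda_{s(m+1)}$, $1\le s\le r=\lfloor K/(m+1)\rfloor$. On $[\tau,\beta]$,
$$\Big|\prod_{s\le r}\Big(1-\frac{x}{\lambda_{s(m+1)}}\Big)\Big|\le\prod_{s\le r}\frac{\beta}{\lambda_{s(m+1)}}\le\prod_{j\le K}\Big(\frac\beta{\lambda_j}\Big)^{1/(m+1)}.$$
Multiply the polynomial on the left by the normalized Chebyshev polynomial of degree $k-r$ for $[\tau,\beta]$. Its modulus on that interval is at most $2\exp(-2(k-r)\sqrt{\tau/\beta})$, which gives the bound. ∎

For $m=0$, part (b) is the classical estimate of [1]. Using $m$ coarse functions divides the entire cost of the small eigenvalues by $m+1$.

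**Remark 4.5.** Let $X$ be SHEM, in two dimensions with small overlap. By [7, Lemma 4.1], one can take $\tau^{-1}\le C(1+1/\lambda_*)$ for the additive operator, where $\lambda_*$ is the smallest omitted interface eigenvalue. On a quasi-uniform mesh, splitting a function by its nodal values gives $\lambda_1^{-1}\le Ch^{-2}\alpha_{\max}/\alpha_{\min}$. So for every $q\ge1$, SHEM has a subspace at least $q$ times smaller that needs
$$O\Big(\tau^{-1/2}\Big(q\ln\frac{\alpha_{\max}}{h\,\alpha_{\min}}+\ln\frac2\varepsilon\Big)\Big)$$
iterations. One coarse function per small eigenvalue is needed to keep the spectrum above $\tau$, but it is not needed for this bound.

## 5. Sharpness and Comparison with Spectral Coarse Spaces

### 5.1. Highly Conductive Channels

A *channel* is a connected union of elements that has no node on $\partial\Omega$ and whose node set is contained in no $\mathcal N_i$.

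**Theorem 5.1.** *Suppose the mesh contains $K$ channels with disjoint node sets. There is a coefficient for which the following hold, in additive and in hybrid form, for all $Y$ with $\dim Y\le m<K$:*

(i) *$E_k(Y)\ge\frac12$ for $k\le K/(m+1)$;*

(ii) *$E_k(Y)\ge\frac12$ for $k\le K-m$, if $Y$ is spanned by eigenfunctions of $B$.*

*Suppose further that the channels are divided into $G$ groups of $q$ each. There is a coefficient for which, in both forms:*

(iii) *$E_k(Y)\ge\frac12$ for $k<G$, whenever $Y$ has a basis in which fewer than $q$ functions are nonzero on each group.*

*Proof.* Let $\alpha=1+\alpha_j$ on channel $j$, with $\alpha_j>0$, and $\alpha=1$ elsewhere. In this proof, $\simeq$ denotes equivalence with constants that depend on the mesh, the subdomains and the channels, but not on the $\alpha_j$ or on $Y$.

Use nodal coordinates. Let $I_j$ be the coordinate projection onto the nodes of channel $j$. Let $\Pi_j$ be the Euclidean projection onto the vectors supported there with mean zero. Put
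$$\hat A=I+\sum_j\alpha_j\Pi_j,\qquad D=I+\sum_j\alpha_jI_j .$$
The stiffness matrix satisfies $A\simeq\hat A$. A vector supported in $\mathcal N_i$ vanishes at some node of each channel, so $\hat A\simeq D$ on such vectors. The one level preconditioner $M^{-1}=BA^{-1}$ therefore satisfies $M^{-1}\simeq D^{-1}$.

Let the columns of $Z$ be a basis of $Y$. In the variable $r=Au$, the Rayleigh quotient of $T(Y)$ is
$$\frac{r^T\big(M^{-1}+Z(Z^TAZ)^{-1}Z^T\big)r}{r^TA^{-1}r}\simeq\frac{r^T\big(D^{-1}+Z(Z^T\hat AZ)^{-1}Z^T\big)r}{r^T\hat A^{-1}r}, \tag{11}$$
with the constraint $Z^Tr=0$ in the hybrid case. By the min-max principle, the ordered eigenvalues of the two quotients are equivalent.

In each case we will find eigenvalues $x_0<\dots<x_k$ of $T(Y)$ with $x_{s+1}/x_s\ge ct$, where $t$ is a parameter and $c>0$ is independent of $t$ and $Y$. This suffices. Indeed, Lagrange interpolation at $0$ gives
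$$1\le E_k(Y)\sum_s\prod_{l\ne s}\frac{x_l}{|x_l-x_s|},$$
and the sum tends to $1$ as $t\to\infty$, uniformly in $Y$.

For (i) and (ii), take $\alpha_j=t^j$. The eigenvalues of $D^{-1}\hat A$ are the numbers $1/(1+\alpha_j)$ and $1$. Hence $\lambda_{j+1}/\lambda_j\ge ct$ for $j\le K$.

For (i), choose $x_s=\lambda_{1+s(m+1)}(Y)$ and apply Lemma 2.1(i). The indices are admissible because $n\ge3K$.

For (ii), at least $K+1-m$ of the numbers $\lambda_1,\dots,\lambda_{K+1}$ remain eigenvalues of $T(Y)$.

For (iii), take $\alpha_j=t^l$ on group $l$. Fewer than $q$ columns of $Z$ are nonzero on this group. So some nonzero combination $r$ of its $q$ indicator vectors satisfies $Z^Tr=0$. Since $\hat A^{-1}r=r$ and $D^{-1}r=r/(1+t^l)$, the right side of (11) has the eigenvalue $1/(1+t^l)$ for each $l=1,\dots,G$. ∎

**Corollary 5.2.** *Let a box with a uniform mesh of size $h$ be divided into $N\ge2$ cubes of side $H\ge6h$. Extend each by $\delta$, where $h\le\delta\le H/4$ and both $H$ and $\delta$ are multiples of $h$. There is $c>0$ such that the following holds for $m\le cn_\Gamma$. For the worst coefficient, the number of hybrid iterations needed to reach $E_k<\frac12$ is*

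- *of order $n_\Gamma/(m+1)$ for the best coarse space of dimension at most $m$;*
- *of order $n_\Gamma$ for the best such space spanned by eigenfunctions of $B$.*

*The constants depend only on $d$.*

*Proof.* Place straight channels across the overlap through the middle third of each interior face. Make them one cell thick and one cell apart. Their number $K$ is of order $N(H/h)^{d-1}$, and so is $n_\Gamma$. For $m\le K/2$, Theorem 5.1 gives the lower bounds. Theorem 4.3(a), with $N_c\le2^d$, gives the upper bounds for $Y_m$ and for $Y_0=\{0\}$. ∎

Part (iii) of Theorem 5.1 agrees with the observation in [7] that the number of local functions has to follow the number of channels. Take one group per face. A basis with too few functions on each group then needs at least of order $N$ iterations for some coefficient.

### 5.2. The Laplacian on a Chain of Subdomains

The gain does not depend on high contrast. Let $\alpha=1$ and $\Omega=(0,NH)\times(0,H)$, $N\ge2$, with the uniform mesh that gives the five point stencil. Extend the $N$ squares by $\delta$, where $h\le\delta\le H/4$ and both $H$ and $\delta$ are multiples of $h$. Then $N_c=2$ and $n_\Gamma=2(N-1)(H/h-1)$.

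**Theorem 5.3.** *In this setting the following hold.*

(a) *If $E_k^{hy}(Y)=0$, then $\dim Y\ge(n_\Gamma-kH/h)/(k+1)$. If $Y$ is also spanned by eigenfunctions of $B$, then $\dim Y\ge n_\Gamma-kH/h$.*

(b) *If $m\ge2N\lceil H/\delta\rceil$, then*
$$E^{hy}_{2l+1}(Y_m)\le2^l\exp\Big(-\frac{m\delta}{2NH}\,l^2\Big)\qquad\text{for all }l\ge1 .$$

Thus $2\lceil H/\delta\rceil$ coarse functions per subdomain reach accuracy $\varepsilon$ in $O(1+\sqrt{\ln(1/\varepsilon)})$ iterations, uniformly in $N$ and $h$.

*Proof.* Each $y\in\Gamma$ lies in exactly one $\mathcal N_i$. Hence $(u-Bu)(y)=u_i(y)$, where $u_i$ is the discrete harmonic function on $\Omega'_i$ with the boundary values of $u$.

Expand in the functions $\sin(j\pi x_2/H)$, $1\le j<H/h$. This splits $X_\Gamma$ into invariant subspaces of dimension $2(N-1)$. For frequency $j$, the profile of $u_i$ in $x_1$ is a combination of $e^{\pm\kappa_jx_1/h}$, where
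$$\sinh(\kappa_j/2)=\sin\big(j\pi h/(2H)\big),\qquad\text{so that}\quad\kappa_j\ge jh/H .$$
Such a profile is determined by its values at any two points.

(a) Consider an eigenfunction of frequency $j$ with $(I-B)u=zu$. If $z=0$, every profile has two zeros, so $u=0$. If $z\ne0$, then $u_{i+1}=u_i/z$ at the left end of $\Omega'_{i+1}$, and $u_{i+1}=zu_i$ at the right end of $\Omega'_i$. So $u_1$ determines all the $u_i$. Since $u_1$ vanishes at $x_1=0$, it is unique up to a factor.

The eigenvalues of each frequency are therefore simple. Hence a set of at most $k$ points misses at least $n_\Gamma-kH/h$ eigenvalues of $B$, and it has at most $k+1$ gaps. Proposition 3.2 gives the first bound. A span of eigenfunctions must remove every missed eigenvalue, which gives the second.

(b) Each $y\in\Gamma\cap\mathcal N_i$ is at distance at least $2\delta$ from both ends of $\Omega_i'$. By the maximum principle, the profile of $u_i$ at $y$ is at most $2e^{-2\kappa_j\delta/h}$ times its largest end value, in modulus. So the eigenvalues of frequency $j$ lie within $2e^{-2j\delta/H}$ of $1$.

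In particular, at most $2N\lceil H/\delta\rceil\le m$ eigenvalues of $B|_{X_\Gamma}$ lie outside $[\frac23,\frac43]$. Therefore all $\nu_s\ge\frac23$.

Put $J=\lfloor lm/(2N)\rfloor$ and $t=2e^{-2J\delta/H}$. Then $J\ge lm/(4N)$ and $t<\frac13$. The indices of the $\lambda_j^\Gamma$ outside $[1-t,1+t]$ form an initial and a final segment of total length at most $2NJ\le lm$. So at most $l$ of the $\nu_s$ lie outside this interval. Taking the product over those, set
$$p(x)=(1-x/2)(1-x)^l\prod(1-x/\nu_s)\in\mathcal P_{2l+1}.$$
On $[1-t,1+t]$, all factors except $(1-x)^l$ have modulus at most one. By (2), $E^{hy}_{2l+1}(Y_m)\le t^l$, which gives the claim. ∎

## 6. Conclusion

For the hybrid Schwarz method with CG, the coarse dimension needed to confine the spectrum to a set is the largest number of eigenvalues in one gap of that set. This determines the optimal error for every coarse dimension and iteration count. It also shows that a fraction $1/(k+1)$ of the discrete harmonic space gives a direct solver in $k+N_c$ iterations, for any coefficient. For the small eigenvalues, the same rule holds inside every robust coarse space, and for the additive method as well.

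Like the notion of an optimal coarse space itself, these results describe what a coarse space can achieve, and they do not show a saving in total work. The constructions need global spectral information. Rounding errors will split the multiple eigenvalues into clusters, an effect we have not analyzed and which may be severe at high contrast. The exact optimum for the additive method remains open, as does the case of nonsymmetric methods such as restricted additive Schwarz [4].
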